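\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\mathtt{dist}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PEN}{\mathrm{PEN}}

\title{Tight Exponents for PCA with Outliers using\\ Voronoi Diagrams on the Grassmannian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of fitting an $r$-dimensional subspace to all but $k$ of $n$ points in $\R^d$, for fixed $d\ge3$ and $r$. Its complexity is governed by $D=r(d-r)$. We solve the problem exactly for all $k$ at once in time $O(n^{D+1}\log n)$. A randomized algorithm solves it exactly for a given $k$, and on every data set its expected time averaged over $k$ is $O(n^{D+\epsilon})$. With a price per outlier in place of a budget, time $O(n^D\log n)$ suffices. All three exponents are optimal, for every such $d$ and $r$, unless Max-SAT with clauses of unbounded width can be solved exponentially faster than by exhaustive search. Unconditionally, the underlying Voronoi diagram can have $\Omega(n^D)$ cells, which disproves the count behind a previously claimed bound of $n^{d+O(1)}$. An exponent below $d$ is attainable for approximation: $O((n\log n)^r\epsilon^{-rd/2})$ candidate subspaces give a factor $1+\epsilon$.
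\end{abstract}

\section{Introduction}

Principal Component Analysis (PCA) replaces a data set by its projection onto the subspace that fits it best. For a matrix $X$ with rows $x_1,\dots,x_n\in\R^d$ and a target rank $r$, one singular value decomposition finds this subspace. A single corrupted row, however, can change the answer completely. The \textsc{PCA with Outliers} problem therefore allows $k$ rows to be discarded:
\begin{equation}\label{eq:problem}
\begin{split}
&\texttt{Input:}\quad X\in\R^{n\times d},\quad 1\le r<d,\quad 0\le k\le n\\
&\texttt{Output:}\quad \OPT_k=\min_{I,L}\ \sum_{i\in I}\dist(x_i,L)^2\\
&\texttt{Subject to:}\quad I\subseteq\{1,\dots,n\},\quad |I|=n-k,\quad \dim L=r.
\end{split}
\end{equation}
The number of corrupted rows is seldom known in advance. One then either computes the whole list $\OPT_0,\dots,\OPT_n$, or charges a price $\lambda>0$ per discarded row and computes
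\begin{equation}\label{eq:pen}
\PEN_\lambda=\min_k\,(\OPT_k+\lambda k)=\min_L\sum_{i=1}^n\min\{\dist(x_i,L)^2,\lambda\}.
\end{equation}
In fixed dimension these tasks take polynomial time, and the question is the exponent. The main theorem of Hashemian, Arvenaghi and Ardeshir-Larijani~\cite{HAA} states that enumerating the cells of a higher-degree Voronoi diagram reduces~\eqref{eq:problem} to $n^{d+O(1)}$ instances of PCA.

\medskip\noindent\textbf{Our Results.}
We show that the right parameter is $D=r(d-r)$, the dimension of the Grassmannian of $r$-dimensional subspaces.

First, we give exact algorithms and matching lower bounds. For every fixed $d\ge3$, $1\le r<d$ and $\epsilon>0$, Theorems~\ref{thm:exact}, \ref{thm:random} and~\ref{thm:lower} establish the following.
\begin{center}
\begin{tabular}{lll}
\hline
Task & Time achieved & Time excluded\\
\hline
All budgets $k$ & $O(n^{D+1}\log n)$ & $O(n^{D+1-\epsilon})$\\
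One budget (worst $X$, average over $k$) & $O(n^{D+\epsilon})$ & $O(n^{D-\epsilon})$\\
A price per outlier & $O(n^{D}\log n)$ & $O(n^{D-\epsilon})$\\
\hline
\end{tabular}
\end{center}
The last column holds already for integer inputs with $O(\log n)$ bits per entry, under the following assumption.

\begin{hypothesis}\label{hyp}
There is no $\epsilon>0$ for which a bounded-error randomized algorithm solves Max-SAT in time $O(2^{(1-\epsilon)v})$ on formulas with $v$ variables and at most $2^{\sqrt v}$ clauses of arbitrary width.
\end{hypothesis}

Second, we prove without any hypothesis that one Voronoi diagram can have $\Omega(n^D)$ cells, and that the diagrams of all orders together have $\Theta(n^{D+1})$ cells in the worst case (Theorem~\ref{thm:cells}). For $r=\lfloor d/2\rfloor$ the algorithm of~\cite{HAA} therefore solves $\Omega(n^{\lfloor d^2/4\rfloor})$ instances of PCA on some inputs, and its stated bound is incorrect. For $r\in\{1,d-1\}$ the stated bound is attainable, and we sharpen it to total time $O(n^d\log n)$.

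Third, a $(1+\epsilon)$-approximation needs only $O((n\log n)^r\epsilon^{-rd/2})$ candidate subspaces (Theorem~\ref{thm:approx}).

One gap remains. When both $X$ and a single $k$ are chosen adversarially, we only place the exponent between $D$ and $D+1$.

\subsection{Related works}

The best valid exact bound that we know is due to Fomin, Golovach, Panolan and Simonov, who enumerate the possible orders of the $n$ distances.

\begin{proposition}[\cite{FGPS}, Theorem 1 and footnote 3]\label{pr:fgps}
For fixed $d$ and $r'=\min\{r,d-r\}$, \textsc{PCA with Outliers} reduces to $O(n^{2D+r'(r'-1)})$ instances of PCA.
\end{proposition}

The improvement claimed in~\cite{HAA} treats the $\binom n2$ bisectors as hyperplanes in $\R^d$. They are in fact hypersurfaces in a manifold of dimension $D$. We keep the Voronoi viewpoint of that paper and work on this manifold. For approximation, Dahiya, Fomin, Panolan and Simonov~\cite{DFPS} obtain a factor $1+\epsilon$ in time $n^{O(r\log r/\epsilon^2)}d^{O(1)}$. Sweeps and arrangements have also long been used for the related problem of least trimmed squares regression~\cite{Hossjer,Mount}.

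The paper~\cite{FGPS} also excludes time $f(d)n^{o(d)}$ under the Exponential Time Hypothesis (ETH), by a reduction from Multicolored Clique. It represents the subspace as the graph of a matrix and holds it in place with repeated rows, and we borrow both devices. That reduction stores its choices on the diagonal of the matrix. To reach the exact exponent we fill all $D$ entries, and the budget as well, with almost no redundancy.

ETH and its strong form were refuted in October 2026; see~\cite{Gaspers} for a proof and the history. Fischer~\cite{Fischer} then showed how to beat exhaustive search for Max-SAT of each fixed width, with a saving that depends on the width. These results do not contradict Hypothesis~\ref{hyp}, which concerns unbounded width and, to our knowledge, remains open. A refutation of it would in particular decide satisfiability of all polynomial-size CNF formulas in time $O(2^{(1-\epsilon)v})$ for one fixed $\epsilon$.

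Our reduction uses three classical ideas: the splitting of variables into blocks~\cite{PW}, Schuler's width reduction~\cite{Schuler} (used for Max-SAT in~\cite{SST}), and the Chinese remainder encoding of Stockmeyer and Meyer~\cite{SM}. The obstacle specific to PCA is that, to first order, a data point sees the matrix $A$ of the subspace only through a rank-one form $w^{T}Au$. We show that a single such form can read an entire clause, wherever in $A$ its variables are stored.

\section{Notation}

We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. Standard basis vectors are $e_1,e_2,\dots$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Subspaces are linear. Throughout, $d$ and $r$ are fixed, $s=d-r$ and $D=rs$. Hidden constants may depend on $d$, and on $\epsilon$ when it occurs in the exponent of $n$.

For $I\subseteq[n]$, let $G_I=\sum_{i\in I}x_ix_i^T$ and $\loss(I)=\min_L\sum_{i\in I}\dist(x_i,L)^2$. This loss is the sum of the $s$ smallest eigenvalues of $G_I$. To solve~\eqref{eq:problem} it suffices to find $G_I$ for an optimal $I$. Its top $r$ eigenvectors span an optimal subspace, and the $k$ points farthest from that subspace are optimal outliers.

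Our exact algorithms are measured in arithmetic operations and comparisons. A set is \emph{simple} if it is defined by a first-order formula over the reals of length $O(1)$, with $O(1)$ input numbers as parameters. By quantifier elimination~\cite{BPR}, a sentence of length $O(1)$ is decided by evaluating $O(1)$ fixed integer polynomials at its parameters. Thus tests on simple sets take time $O(1)$, and so does comparing two losses when the matrices $G_I$ are known. On integer inputs the bit complexity is larger by a factor polynomial in $\log n$ and the length of an entry. The lower bounds refer to bit complexity.

\section{Voronoi diagrams}

Only the split into inliers and outliers matters, so we do not record the order among the inliers.

\begin{definition}[Voronoi diagram of subspaces]
For an $r$-dimensional subspace $L$, order $[n]$ by increasing $\dist(x_i,L)$, breaking ties by index, and call this order $\preceq_L$. The \emph{cell} $V(I)$ consists of all $L$ for which $I$ is an initial segment of $\preceq_L$. The nonempty cells with $|I|=h$ form the \emph{diagram of order $h$}.
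\end{definition}

The degree-$h$ diagram of~\cite{HAA} subdivides these cells further. If $L$ is optimal for the budget $k$ and $L\in V(I)$ with $|I|=n-k$, then $\loss(I)=\OPT_k$. Every other set of this size is feasible, so it does no harm to list some sets whose cells are empty. This freedom lets us avoid any assumption of general position.

\begin{definition}[Traces]
A \emph{simple family} in $\R^q$ is a list $(W_1,\dots,W_n)$ of simple subsets of $\R^q$. Its \emph{traces} are the sets $\{i:z\in W_i\}$ for $z\in\R^q$.
\end{definition}

The next lemma removes one dimension by the test points of virtual substitution~\cite{LW}.

\begin{lemma}\label{lem:drop}
Given a simple family in $\R^q$, where $2\le q\le D$, there are $O(n)$ simple families in $\R^{q-1}$ whose traces include all of its traces. Each can be written down in time $O(n)$.
\end{lemma}

\begin{proof}
For $y\in\R^{q-1}$ let $W_i(y)=\{t:(y,t)\in W_i\}$. By quantifier elimination this set has at most $b=O(1)$ boundary points. For $p\in[n]$ and $a\in[b]$, let $\xi_{p,a}(y)$ be the $a$th boundary point of $W_p(y)$, when it exists. For each pair $(p,a)$ form the two families whose $i$th members are
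\[
\{y:\xi_{p,a}(y)\in W_i(y)\},\qquad
\{y:\xi_{p,a}(y)+\eta\in W_i(y)\text{ for all small }\eta>0\},
\]
where $y$ is excluded if $\xi_{p,a}(y)$ does not exist. Add one family whose $i$th member is $\{y:W_i(y)\text{ is unbounded below}\}$. All these sets are simple.

Consider the trace at $(y,t)$. If $t$ is a boundary point of some $W_p(y)$, a family of the first kind has the same trace at $y$. Otherwise decrease $t$. The trace stays constant until a boundary point is reached, so it occurs in a family of the second kind. If no boundary point is reached, it occurs in the last family.
\end{proof}

\begin{theorem}\label{thm:cover}
For $1\le q\le D$ there are $O(n^{D+1-q})$ simple families in $\R^q$ such that every $I\neq\emptyset$ with $V(I)\ne\emptyset$ is a trace of one of them. Each can be written down in time $O(n)$.
\end{theorem}

\begin{proof}
After one of $\binom dr$ permutations of the coordinates, any $r$-dimensional subspace has the form $L_A=\{(y,Ay):y\in\R^r\}$ with $A\in\R^{s\times r}$. For each such permutation and each $p\in[n]$, take the simple family
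\[
W_i=\{A\in\R^{s\times r}:i\preceq_{L_A}p\}\qquad(i\in[n]).
\]
If $L_A\in V(I)$ and $p$ is the last element of $I$ in $\preceq_{L_A}$, the trace at $A$ is $I$. This gives $O(n)$ families in $\R^D$. Now apply Lemma~\ref{lem:drop} $D-q$ times.
\end{proof}

\section{Optimal PCA with Outliers}

The deterministic algorithm descends to dimension one and sweeps, updating $G_I$ as it goes.

\begin{theorem}\label{thm:exact}
\textsc{PCA with Outliers} can be solved for all $k$ simultaneously in time $O(n^{D+1}\log n)$, by comparing $O(n^{D+1})$ instances of PCA given as $d\times d$ matrices. For a given $\lambda$, problem~\eqref{eq:pen} can be solved in time $O(n^D\log n)$.
\end{theorem}

\begin{proof}
The case $k=n$ is trivial. For the other budgets we use Algorithm~\ref{alg:sweep}.

\begin{algorithm}[h]
\caption{\textsc{PCA with Outliers} for all budgets}\label{alg:sweep}
\begin{algorithmic}[1]
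\For{each family $(W_i)$ of Theorem~\ref{thm:cover} with $q=1$}
\State Sort the boundary points of $W_1,\dots,W_n$.
\For{each boundary point and complementary interval, in order}
\State Update the trace $I$, its size, and $G_I$.
\State Store $G_I$ if $\loss(I)$ is the least seen so far for this size.
\EndFor
\EndFor
\State \Return the stored matrices.
\end{algorithmic}
\end{algorithm}

By Theorem~\ref{thm:cover}, an optimal set of every positive size is visited. A family has $O(n)$ boundary points, and an index $i$ enters or leaves the trace only at those of $W_i$. Each family therefore costs $O(n\log n)$ for sorting, $O(n)$ rank-one updates, and $O(n)$ comparisons of losses. There are $O(n^D)$ families.

For~\eqref{eq:pen}, an optimal inlier set is a trace of one of the $\binom dr$ families $W_i=\{A:\dist(x_i,L_A)^2\le\lambda\}$. Lemma~\ref{lem:drop} turns them into $O(n^{D-1})$ families on the line. We sweep these and minimize $\loss(I)+\lambda(n-|I|)$.
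\end{proof}

\section{Randomized Algorithm}

For a single budget, the sweep wastes time on traces of the wrong size. We now stop the descent in the plane and discard whole regions in which the size cannot be $n-k$. A set \emph{crosses} a region if it meets the region without containing it. We use the standard cutting lemma.

\begin{proposition}[Planar cuttings \cite{Clarkson,AM}]\label{pr:cut}
Consider $u$ semialgebraic subsets of $\R^2$, each defined by at most $b$ polynomials of degree at most $b$. For every fixed $\rho\ge2$ one can find, in expected time $O(u)$, a partition of the plane into at most $C\rho^2\log^2\rho$ regions, each crossed by at most $u/\rho$ of the sets. Here $C$ depends only on $b$. The regions are the faces, of all dimensions, of the vertical decomposition of $O(\rho\log\rho)$ of the sets.
\end{proposition}

In particular, the regions are simple when the sets are. In Algorithm~\ref{alg:search}, $U$ holds the undecided indices, $h$ is the number of them still to be chosen, and $G$ is the matrix of the indices already chosen.

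\begin{algorithm}[h]
\caption{$\textsc{Search}(U,h,G)$ for a planar family $(W_i)$}\label{alg:search}
\begin{algorithmic}[1]
\Require $0\le h\le|U|$
\State If $U=\emptyset$, report $G$ and return.
\State Apply Proposition~\ref{pr:cut} to $(W_i)_{i\in U}$.
\For{each region $\sigma$}
\State $U'\gets\{i\in U:W_i\text{ crosses }\sigma\}$, \quad $J\gets\{i\in U:\sigma\subseteq W_i\}$
\State If $0\le h-|J|\le|U'|$, call $\textsc{Search}(U',h-|J|,G+G_J)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:random}
Let $d\ge3$ and $\epsilon>0$. There is a randomized algorithm for \textsc{PCA with Outliers} that always returns an optimal solution, and whose expected time $T(X,k)$ satisfies, for every $X$,
\[
\frac1{n+1}\sum_{k=0}^nT(X,k)=O(n^{D+\epsilon}).
\]
In particular, on every $X$ all but $O(n^{1-\epsilon})$ budgets take expected time at most $n^{D+2\epsilon}$.
\end{theorem}

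\begin{proof}
Assume $k<n$. Since $D\ge2$, Theorem~\ref{thm:cover} gives $O(n^{D-1})$ planar families. Run $\textsc{Search}([n],n-k,0)$ on each and keep the reported matrix of least loss. Every reported matrix belongs to a set of size $n-k$. Conversely, suppose that the trace $I$ at a point $z$ has this size, and follow the regions containing $z$. Along this path $G=G_{I\setminus U}$ and $h=|I\cap U|$. Hence the path is never pruned and $G_I$ is reported. This proves correctness.

Let $\Sigma(u)$ be the worst case, over $|U|\le u$, of the expected time of \textsc{Search} summed over $h=0,\dots,|U|$. The distribution of the cutting does not depend on $h$. For a fixed cutting and region, different values of $h$ lead to recursive calls with different second arguments in $\{0,\dots,|U'|\}$. Therefore
\[
\Sigma(u)\le C\rho^2\log^2\rho\cdot\Sigma(u/\rho)+O(u^2),\qquad \Sigma(u)=O(1)\text{ for }u<1.
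\]
Choosing $\rho$ with $C\log^2\rho\le\rho^\epsilon$ gives $\Sigma(n)=O(n^{2+\epsilon})$. The total over all families and budgets is $O(n^{D+1+\epsilon})$. The last claim follows from Markov's inequality.
\end{proof}

\section{Lower Bounds}

We first show that \textsc{PCA with Outliers} can simulate a model problem with rank-one affine functions. Given an integer $\mu\ge1$ and functions $\ell_i(A)=b_i-w_i^TAu_i$ on $\R^{s\times r}$, for $i\in[m]$, with rational coefficients and $w_i\ne0$, define
\[
\Phi_h(A)=\mu\|A\|^2+\min_{I\subseteq[m],\,|I|=h}\ \sum_{i\in I}\ell_i(A)\qquad(0\le h\le m).
\]

\begin{lemma}\label{lem:embed}
Let $K\ge10d$ be an integer that bounds $m$, $\mu$, all $|b_i|$ and all $\|w_i\|\|u_i\|$. There are $n=(2r+1)m$ points in $\Z^d$, with coordinates of absolute value at most $K^{54}$, such that:
\begin{enumerate}
\item[(a)] For $0\le h\le m$,
$\ \bigl|K^{-64}\,\OPT_{m-h}-hK^{20}-\min_A\Phi_h(A)\bigr|\le K^{-6}$.
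\item[(b)] If $\|A\|\le K^3$, $I\subseteq[m]$, and $\ell_i(A)+1\le\ell_j(A)$ for all $i\in I$ and $j\in[m]\setminus I$, then $V(I\cup\{m+1,\dots,n\})$ has nonempty interior.
\end{enumerate}
Each point is computable in time polynomial in $\log K$ and the length of a coefficient.
\end{lemma}

\begin{proof}
We construct real points and round them at the end. Rescale $w_i$ and $u_i$ so that $\|w_i\|=1$ and $\|u_i\|\le K$, and put $T=K^{10}$. In $\R^r\times\R^s$ take
\[
x_i=\Bigl(\tfrac T2u_i,\ \bigl(T+\tfrac{b_i}{2T}\bigr)w_i\Bigr)\qquad(i\in[m]),
\]
followed by $2m$ copies of each \emph{anchor} $a_j=\bigl(T^2\sqrt{\mu/(2m)}\,e_j,\,0\bigr)$, $j\in[r]$.

Let $L(A)$ be the graph of $T^{-2}A$. A point $x=(y,y')$ has residual $\varrho=y'-T^{-2}Ay$, and $\dist(x,L(A))^2=\varrho^T(\mathrm{Id}+T^{-4}AA^T)^{-1}\varrho$. Thus
\begin{equation}\label{eq:res}
(1-T^{-4}\|A\|^2)\,\|\varrho\|^2\le\dist(x,L(A))^2\le\|\varrho\|^2.
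\end{equation}
The squared residuals of $x_i$ and $a_j$ are, respectively,
\[
T^2+\ell_i(A)+\frac{\|b_iw_i-Au_i\|^2}{4T^2}\qquad\text{and}\qquad\frac{\mu}{2m}\|Ae_j\|^2 .
\]

\emph{Small matrices.} Let $\|A\|\le K^3$. Then $|\ell_i(A)|$ and $\|b_iw_i-Au_i\|$ are at most $2K^4$. By~\eqref{eq:res}, the squared distances of $x_i$ and $a_j$ are within $K^{-12}$ of $T^2+\ell_i(A)$ and $\frac\mu{2m}\|Ae_j\|^2$. The latter is at most $K^7$, so every anchor is closer than every $x_i$. Since $n\le K^2$, discarding the $m-h$ points farthest from $L(A)$ leaves a cost within $K^{-10}$ of $hT^2+\Phi_h(A)$.

\emph{Both optima occur at small matrices.} We have $\Phi_h(0)\le K^2$ and $\Phi_h(A)\ge\|A\|^2-K^2(1+\|A\|)$. So $\Phi_h$ attains its minimum in $\|A\|\le K^3$.

Now take an optimal solution with $m-h$ outliers, and let $L$ be its subspace. Comparison with $L(0)$ bounds its cost by
\begin{equation}\label{eq:cost}
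hT^2+K^2+1\le2KT^2 .
\end{equation}
It retains at least $m$ copies of each anchor and at least $h$ of the points $x_1,\dots,x_m$. Let $\theta_1,\dots,\theta_r$ be the principal angles between $L$ and $\R^r\times\{0\}$. The retained anchors cost at least $\frac12T^4\sum_j\sin^2\theta_j$, so $\sum_j\sin^2\theta_j\le4K/T^2$. Hence $L=L(A)$ for some $A$ with
\[
\|A\|^2=T^4\sum_j\tan^2\theta_j\le8KT^2 .
\]
In this range $|\ell_i(A)|\le K(1+\|A\|)\le T^2$. By~\eqref{eq:res}, each $x_i$ costs at least $T^2-K(1+\|A\|)-2\|A\|^2/T^2$, and the retained anchors cost at least $\|A\|^2/3$. The total is at least
\[
hT^2-K^2(1+\|A\|)+\|A\|^2/4 .
\]
With~\eqref{eq:cost} this forces $\|A\|\le K^3$. So the optimum for the real points is within $K^{-10}$ of $hT^2+\min_A\Phi_h(A)$.

\emph{Rounding.} Multiply the points by $K^{32}$ and replace each coordinate by an integer within distance $1$. In the original scale, points of norm at most $K^{21}$ move by at most $K^{-31}$. A squared distance to any subspace then changes by at most $3K^{-10}$, and an optimum by at most $3K^{-8}$. This proves (a). Under the assumption of (b), the anchors and the points of $I$ remain strictly closer to $L(A)$ than all other points. The same holds for nearby subspaces, which proves (b).
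\end{proof}

Next we make the model problem minimize a discrete objective. The extra variable $t$ below will be the threshold that separates inliers from outliers.

\begin{definition}[Rank-one systems]
A \emph{system of height $Q$} is a list of forms
\[
z_\alpha(A,t)=c_\alpha t+w_\alpha^TAu_\alpha
\]
with \emph{penalties} $g_\alpha:\Z\to\{0,1\}$. Here $c_\alpha\in[Q]$, and $w_\alpha,u_\alpha$ are nonzero integer vectors with entries of absolute value at most $Q$. For integer $A$ and $\tau$, put
\[
g(A,\tau)=\sum_\alpha g_\alpha(z_\alpha(A,\tau)),\qquad g^*(\tau)=\min_{A\in\Z^{s\times r}}g(A,\tau).
\]
The system has \emph{range $N$} if each of these minima is attained by a matrix with entries in $[0,N)$. It is \emph{balanced} if it contains all forms $t+A_{ab}$ and there are positive integers $\Lambda,\mu,\nu$ such that, identically,
\begin{equation}\label{eq:bal}
\sum_\alpha z_\alpha=\Lambda t,\qquad\sum_\alpha z_\alpha^2=\mu\|A\|^2+\nu t^2 .
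\end{equation}
\end{definition}

Balance will let the anchors cancel the quadratic terms in $A$ exactly. It can be achieved using only rank-one forms.

\begin{lemma}\label{lem:balance}
A system of height $Q$ with $M$ forms can be made balanced, at the same height, by adding $O(M+1)$ forms with zero penalty.
\end{lemma}

\begin{proof}
First add the forms $t+A_{ab}$. For a nonzero vector $w$, let $F(w)$ be the list consisting of $w$ and the nonzero vectors among $w_ae_b-w_be_a$, $a<b$. Lagrange's identity says that $\sum_{w'\in F(w)}w'w'^T=\|w\|^2\,\mathrm{Id}$. Consequently
\[
\sum_{w'\in F(w)}\ \sum_{u'\in F(u)}(w'^TAu')^2=\|w\|^2\|u\|^2\|A\|^2 .
\]
Extend each form $ct+w^TAu$ to the list of all forms $ct\pm w'^TAu'$ with $w'\in F(w)$ and $u'\in F(u)$. The two signs cancel the terms linear in $A$ in both sums of~\eqref{eq:bal}.
\end{proof}

Given a balanced system with $E$ forms, height $Q$ and range $N$, set
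\[
R=(D+1)Q^2N,\qquad\gamma=\frac1{4E(D+1)^2Q^4},\qquad\kappa=\sum_\alpha\bigl(R^2+\gamma g_\alpha(-R)\bigr).
\]
Its \emph{model problem} uses the number $\mu$ from~\eqref{eq:bal}. For every $\alpha$ and every integer $j$ with $-R\le j<R$, it has $2c_\alpha$ copies of the function
\begin{equation}\label{eq:ell}
\ell(A)=\frac{\beta_{\alpha,j}-w_\alpha^TAu_\alpha}{c_\alpha},\qquad
\beta_{\alpha,j}=j+\frac12+\frac\gamma2\bigl(g_\alpha(j+1)-g_\alpha(j)\bigr).
\end{equation}
Since $\Lambda=\sum_\alpha c_\alpha\le EQ$, there are $m=4R\Lambda$ functions. Also $\mu\le EQ^4$, so Lemma~\ref{lem:embed} applies with $K=10dN/\gamma$. For an integer $0\le\tau<N$ put
\[
h_\tau=2R\Lambda+2\nu\tau .
\]
We have $h_\tau\le m$ because $\nu=\sum_\alpha c_\alpha^2\le Q\Lambda$. The following lemma shows that keeping $h_\tau$ functions has the effect of setting $t=\tau$.

\begin{lemma}\label{lem:model}
For every integer $0\le\tau<N$,
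\[
\min_A\Phi_{h_\tau}(A)=\gamma g^*(\tau)+\nu\tau^2-\kappa .
\]
Moreover, $\min_h\min_A\Phi_h(A)=\gamma g^*(0)-\kappa$.
\end{lemma}

\begin{proof}
For real $A$ and $t$ define
\[
\Delta(A,t)=\sum_\alpha\ \min_{j\in\Z,\,|j|\le R}\bigl[(z_\alpha(A,t)-j)^2+\gamma g_\alpha(j)\bigr].
\]
Consider the lines $z\mapsto2jz-j^2-\gamma g_\alpha(j)$ for $|j|\le R$. Lines $j$ and $j+1$ meet at $\beta_{\alpha,j}\in(j,j+1)$, and these points increase with $j$. Writing the upper envelope in two ways gives
\[
z^2-\min_{|j|\le R}\bigl[(z-j)^2+\gamma g_\alpha(j)\bigr]
=-2Rz-R^2-\gamma g_\alpha(-R)+2\sum_{j=-R}^{R-1}(z-\beta_{\alpha,j})_+ .
\]
The function in~\eqref{eq:ell} satisfies $2c_\alpha(t-\ell(A))_+=2(z_\alpha(A,t)-\beta_{\alpha,j})_+$. Substitute $z=z_\alpha(A,t)$, sum over $\alpha$, and use~\eqref{eq:bal}:
\[
\sum_{i=1}^m(t-\ell_i(A))_+=\mu\|A\|^2+\nu t^2+2R\Lambda t+\kappa-\Delta(A,t).
\]
The sum of the $h$ smallest $\ell_i(A)$ is the maximum over $t$ of the concave function $ht-\sum_i(t-\ell_i(A))_+$. Hence
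\begin{equation}\label{eq:dual}
\Phi_h(A)=\max_{t\in\R}\bigl[\Delta(A,t)-\nu t^2+(h-2R\Lambda)t\bigr]-\kappa,
\end{equation}
and the bracket is concave in $t$. For $h=h_\tau$ the bracket equals $\Delta(A,t)-\nu(t-\tau)^2+\nu\tau^2$.

\emph{Lower bound.} We claim that $\Delta(A,\tau)\ge\gamma g^*(\tau)$ for every real $A$. Since $g^*\le E$, we may assume $\Delta(A,\tau)<\gamma E$. Let $j_\alpha$ attain the minima in $\Delta(A,\tau)$. Then $|z_\alpha(A,\tau)-j_\alpha|<\sqrt{\gamma E}$ for all $\alpha$. Applied to the forms $t+A_{ab}$, this gives an integer matrix $A'$ within $\sqrt{\gamma E}$ of $A$ in every entry. For every $\alpha$,
\[
|z_\alpha(A',\tau)-j_\alpha|\le(1+DQ^2)\sqrt{\gamma E}\le\tfrac12 .
\]
Both numbers are integers, so they are equal. Thus $\Delta(A,\tau)\ge\gamma g(A',\tau)\ge\gamma g^*(\tau)$. Taking $t=\tau$ in~\eqref{eq:dual} gives the lower bound on $\Phi_{h_\tau}$.

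\emph{Upper bound.} Let an integer matrix $A$ with entries in $[0,N)$ attain $g^*(\tau)$. Each $z_\alpha(A,\tau)$ is an integer in $[-R,R]$. As $\gamma<1$, it is the unique minimizer $j$ in its term of $\Delta(A,t)$ for all $t$ near $\tau$. For these $t$ we get $\Delta(A,t)=\gamma g^*(\tau)+\nu(t-\tau)^2$. So for $h=h_\tau$ the bracket in~\eqref{eq:dual} is constant near $\tau$, with value $\gamma g^*(\tau)+\nu\tau^2$. By concavity this is its maximum.

Finally, taking $t=0$ in~\eqref{eq:dual} gives $\Phi_h(A)\ge\gamma g^*(0)-\kappa$ for all $h$ and $A$. Equality is attained at $h=h_0$.
\end{proof}

Even with no penalties, the construction determines the size of the Voronoi diagrams.

\begin{theorem}\label{thm:cells}
The diagrams of all orders together have $O(n^{D+1})$ cells. For infinitely many $n$ there are $n$ points for which $\Omega(n)$ different orders each have $\Omega(n^D)$ cells with nonempty interior.
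\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:cover} with $q=1$, since a simple family on the line has $O(n)$ traces.

For the lower bound, apply Lemma~\ref{lem:balance} to the empty system with $Q=1$, and take any $N$. Then all $c_\alpha=1$, so $E=\Lambda=\nu=O(1)$ and $n=\Theta(N)$. For integer $A$ and $\tau$ with all entries in $[0,N)$, let $I(A,\tau)=\{i:\ell_i(A)<\tau\}$. The function in~\eqref{eq:ell} satisfies $\ell(A)-\tau=j+\frac12-z_\alpha(A,\tau)$. So $I(A,\tau)$ meets the assumption of Lemma~\ref{lem:embed}(b), and it contains exactly $2(z_\alpha(A,\tau)+R)$ of the functions made from $z_\alpha$. By~\eqref{eq:bal} its size is $h_\tau$. For fixed $\tau$ it determines every $\tau+A_{ab}$, and hence $A$. Each of the $N$ orders $h_\tau+2rm$ therefore has at least $N^D$ cells with nonempty interior.
\end{proof}

It remains to write a formula as a rank-one system. The key is that different entries of $A$ use different primes. The vectors $w$ and $u$ can then point at a different entry modulo each prime.

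\begin{lemma}\label{lem:crt}
Let $D'\in\{D,D+1\}$. Let $\varphi$ have $v$ variables and $M\le2^{\sqrt v}$ clauses of width at most $\lceil v^{2/3}\rceil$, and let $\varphi^*$ be the least number of clauses falsified by an assignment. In time $2^{o(v)}$ one can construct a system with $M$ forms, height $Q=2^{o(v)}$ and range $N=2^{v/D'+o(v)}$, with penalties computable in polynomial time, such that
\[
\varphi^*=g^*(0)\ \text{ if }D'=D,\qquad
\varphi^*=\min_{0\le\tau<N}g^*(\tau)\ \text{ if }D'=D+1 .
\]
\end{lemma}

\begin{proof}
Call the entries of $A$ \emph{registers}, and count $t$ as a register too if $D'=D+1$. Put $\eta=\lceil\log_2^2v\rceil$ and $f=\lceil v/(D'\eta)\rceil$. Split the variables into $D'f$ groups of size at most $\eta$, and assign $f$ groups to each register. Give every group its own prime $p\in(2^\eta,2^{\eta+1})$. For large $v$ there are enough such primes by the prime number theorem, and they can be found in time $2^{O(\eta)}$.

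An integer pair $(A,t)$ encodes an assignment: the variables of a group with prime $p$ are the lowest binary digits of the residue of its register modulo $p$. The primes of one register have product at most $N=2^{(\eta+1)f}=2^{v/D'+o(v)}$. By the Chinese remainder theorem every assignment is encoded with all registers in $[0,N)$. Also, any single register can be reduced into $[0,N)$ without changing the assignment.

Fix a clause. Let $P$ be the product of the primes of the groups that it meets, so that
\[
P\le Q:=2^{(\eta+1)\lceil v^{2/3}\rceil}=2^{o(v)}.
\]
Apply the Chinese remainder theorem coordinatewise to choose $c\in[P]$, $w\in[P]^s$ and $u\in[P]^r$ such that, modulo each prime $p$ dividing $P$,
\[
(c,w,u)\equiv
\begin{cases}
(0,e_a,e_b)&\text{if $p$ belongs to the register }A_{ab},\\
(1,0,0)&\text{if $p$ belongs to the register }t.
\end{cases}
\]
Modulo each such $p$, the integer $z=ct+w^TAu$ is congruent to the register of $p$. So $z$ determines every variable of the clause. Let the penalty of $z$ be $1$ if these values falsify the clause, and $0$ otherwise. With one such form per clause, $g(A,t)$ counts the clauses falsified by the encoded assignment, and the claims follow.
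\end{proof}

We can now prove that the exponents of Theorems~\ref{thm:exact} and~\ref{thm:random} are optimal. Below, algorithms receive integer inputs with $O(\log n)$ bits per number, and need only return values up to additive error $1$. An optimal inlier set yields such a value in time $n\log^{O(1)}n$, so the bounds also apply to finding the outliers.

\begin{theorem}\label{thm:lower}
Fix $d$, $r$ and $\theta\ge1$, and consider Max-SAT with $v$ variables and at most $2^{\sqrt v}$ clauses of arbitrary width.
\begin{enumerate}
\item[(a)] If the list $\OPT_0,\dots,\OPT_n$ can be computed in time $O(n^\theta)$, then Max-SAT can be solved in time $2^{\theta v/(D+1)+o(v)}$.
\item[(b)] If $\PEN_\lambda$ can be computed in time $O(n^\theta)$, then Max-SAT can be solved in time $2^{\theta v/D+o(v)}$.
\end{enumerate}
Consequently, for $d\ge3$ and $\epsilon>0$, Hypothesis~\ref{hyp} excludes time $O(n^{D+1-\epsilon})$ for the list and time $O(n^{D-\epsilon})$ for $\PEN_\lambda$. It also excludes time $O(n^{D-\epsilon})$ for a single $\OPT_k$, even on average over $k$.
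\end{theorem}

\begin{proof}
We first reduce the width to $\omega=\lceil v^{2/3}\rceil$, following Schuler. Remove tautologies and repeated literals. While some clause has more than $\omega$ literals, pick $\omega$ of them and branch. In one branch shorten the clause to these literals. In the other set them all to false and simplify, keeping empty and repeated clauses. Neither branch lowers the least number of falsified clauses. An optimal assignment keeps its value in the first branch if it satisfies a picked literal, and in the second otherwise. So the optimum is the minimum over the leaves. With $M$ clauses, a path has at most $M$ steps of the first kind and at most $v^{1/3}$ of the second. The tree therefore has $(M+1)^{O(v^{1/3})}=2^{o(v)}$ nodes.

To each leaf $\varphi$ apply Lemma~\ref{lem:crt}, with $D'=D+1$ for (a) and $D'=D$ for (b). Balance the system, form its model problem, and apply Lemma~\ref{lem:embed}. Since $E$ and $Q$ are $2^{o(v)}$, the numbers $n$ and $K$ and the construction time are all $2^{v/D'+o(v)}$. In particular $K\le n^2$ for large $v$, so the coordinates have $O(\log n)$ bits.

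For (a), Lemmas~\ref{lem:embed} and~\ref{lem:model} give, for every integer $0\le\tau<N$,
\[
\bigl|K^{-64}\,\OPT_{m-h_\tau}-h_\tau K^{20}-\nu\tau^2+\kappa-\gamma g^*(\tau)\bigr|\le K^{-6}.
\]
As $\gamma\ge1/K$, the list determines all the integers $g^*(\tau)$ by rounding. Their minimum is $\varphi^*$.

For (b), take $\lambda=K^{84}$. For $k\le m$, the value $K^{-64}(\OPT_k+\lambda k)$ is within $K^{-6}$ of $mK^{20}+\min_A\Phi_{m-k}(A)$. For $k>m$ it is at least $(m+1)K^{20}$, which exceeds its value at $k=m$ because $\min_A\Phi_0(A)=0$. By Lemma~\ref{lem:model}, $K^{-64}\,\PEN_\lambda$ is therefore within $K^{-6}$ of $mK^{20}+\gamma g^*(0)-\kappa$. Rounding gives $g^*(0)=\varphi^*$.

In both cases the total time is $2^{\theta v/D'+o(v)}$. If the assumed algorithm is randomized, repeat each call $O(v)$ times and take medians. For the consequences we may assume $\epsilon<1$, and we have $D\ge2$. The first two follow from (a) and (b). For the third, an algorithm with average time $O(n^{D-\epsilon})$, run for every $k$, computes the list in time $n^{D+1-\epsilon+o(1)}$.
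\end{proof}

In particular, suppose that~\eqref{eq:problem} could be solved in time $n^{d+O(1)}$, with a constant in the exponent that is independent of $d$. Taking $r=\lfloor d/2\rfloor$ and $d$ large would solve these Max-SAT instances in time $O(2^{\epsilon v})$ for \emph{every} $\epsilon>0$.

\section{Approximation Algorithm}

The hard instances above require inverse-polynomial relative accuracy. At fixed accuracy the exponent in the number of candidates falls to $r$. We use a weighted form of the maximal-volume principle~\cite{GT}. That $r$ input points span a constant-factor approximation is known from volume sampling~\cite{DRVW}.

\begin{theorem}\label{thm:approx}
For every $X$, $k$ and $0<\epsilon\le1$, a solution of cost at most $(1+\epsilon)\OPT_k$ can be found deterministically by testing $O((n\log n)^r\epsilon^{-rd/2})$ subspaces, each in time $O(n)$.
\end{theorem}

\begin{proof}
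Testing a subspace means summing the $n-k$ smallest squared distances, which takes linear time by selection. Spans of dimension below $r$ are extended arbitrarily. First test the spans of all sets of at most $r$ input points, and let $U$ be the least cost found. If $\OPT_k=0$ then $U=0$, so assume $\OPT_k>0$.

Let $(I,L)$ be optimal. For $i\in I$, let $y_i$ be the projection of $x_i$ onto $L$, and put $\sigma_i=\max\{\|x_i-y_i\|,\sqrt{\OPT_k/n}\}$. Then $\sum_{i\in I}\sigma_i^2\le2\OPT_k$. Among the vectors $y_i/\sigma_i$, choose a basis of their span of maximum volume, indexed by $J$. Then $|J|\le r$, and Cramer's rule gives $y_i=\sum_{j\in J}c_{ij}y_j$ with $|c_{ij}|\le\sigma_i/\sigma_j$.

For any vectors $\xi_j$, a subspace containing all $y_j+\xi_j$, $j\in J$, has cost at most
\[
\Psi(\xi)=\sum_{i\in I}\Bigl\|x_i-\sum_{j\in J}c_{ij}(y_j+\xi_j)\Bigr\|^2 .
\]
This quadratic is at least $\OPT_k$ everywhere and equals $\OPT_k$ at $\xi=0$, so its linear part vanishes. If $\|\xi_j\|\le\eta\sigma_j$ for all $j$, then
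\begin{equation}\label{eq:approx}
\Psi(\xi)=\OPT_k+\sum_{i\in I}\Bigl\|\sum_{j\in J}c_{ij}\xi_j\Bigr\|^2\le(1+2r^2\eta^2)\,\OPT_k .
\end{equation}
The choice $\xi_j=x_j-y_j$ with $\eta=1$ shows that $\OPT_k\le U\le3r^2\OPT_k$. Hence every $\sigma_j$ lies in $[\sqrt{U/(3r^2n)},\sqrt U]$.

Now set $\eta=\sqrt\epsilon/(2r)$. For each input point and each radius $\sigma=2^{-a}\sqrt U$, with $a$ an integer in $[0,\log_2(3r^2n)]$, take an $(\eta\sigma/2)$-net of the ball of radius $\sigma$ around the point. These nets have $O(\epsilon^{-d/2}n\log n)$ points in total. Test the spans of all sets of at most $r$ net points. For each $j\in J$ some radius lies in $[\sigma_j,2\sigma_j]$, so some net point is within $\eta\sigma_j$ of $y_j$. By~\eqref{eq:approx}, one tested subspace has cost at most $(1+\epsilon)\OPT_k$.
\end{proof}

\section{Conclusion}

The cost of exact \textsc{PCA with Outliers} is governed by the dimension $D=r(d-r)$ of the Grassmannian. Under Hypothesis~\ref{hyp}, the optimal exponent is $D+1$ for all budgets together, and $D$ for an average budget or for a price per outlier. The algorithms and the count of Voronoi cells need no hypothesis.

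The main question left open is whether every individual budget can be handled in time $n^{D+o(1)}$. Our analysis does not exclude that a few orders hold far more than their share of the cells, and bounding a single order is a curved version of the $k$-set problem. A second question is the best dependence on $\epsilon$ in Theorem~\ref{thm:approx}.

\begin{thebibliography}{99}

\bibitem{AM} P.~K. Agarwal and J.~Matou\v sek. On range searching with semialgebraic sets. \emph{Discrete Comput. Geom.} 11, 1994.

\bibitem{BPR} S.~Basu, R.~Pollack and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, 2nd edition, 2006.

\bibitem{Clarkson} K.~L. Clarkson. New applications of random sampling in computational geometry. \emph{Discrete Comput. Geom.} 2, 1987.

\bibitem{DFPS} Y.~Dahiya, F.~Fomin, F.~Panolan and K.~Simonov. Fixed-parameter and approximation algorithms for PCA with outliers. \emph{ICML}, PMLR 139:2341--2351, 2021.

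\bibitem{DRVW} A.~Deshpande, L.~Rademacher, S.~Vempala and G.~Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory of Computing} 2, 2006.

\bibitem{Fischer} N.~Fischer. The Hyperclique Hypothesis is false. arXiv:2611.03880, 2026.

\bibitem{FGPS} F.~V. Fomin, P.~A. Golovach, F.~Panolan and K.~Simonov. Refined complexity of PCA with outliers. \emph{ICML}, 2019. arXiv:1905.04124.

\bibitem{Gaspers} S.~Gaspers. A refutation of \#ETH via Ring CSPs, and its algorithmic consequences. arXiv:2612.34699, 2026.

\bibitem{GT} S.~A. Goreinov and E.~E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. \emph{Contemp. Math.} 280, 2001.

\bibitem{HAA} S.~Hashemian, M.~S. Arvenaghi and E.~Ardeshir-Larijani. Optimal bound for PCA with outliers using higher-degree Voronoi diagrams. arXiv:2408.06867, 2024.

\bibitem{Hossjer} O.~H\"ossjer. Exact computation of the least trimmed squares estimate in simple linear regression. \emph{Comput. Statist. Data Anal.} 19, 1995.

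\bibitem{LW} R.~Loos and V.~Weispfenning. Applying linear quantifier elimination. \emph{The Computer Journal} 36, 1993.

\bibitem{Mount} D.~M. Mount, N.~S. Netanyahu, C.~D. Piatko, R.~Silverman and A.~Y. Wu. On the least trimmed squares estimator. \emph{Algorithmica} 69, 2014.

\bibitem{PW} M.~P\u atra\c scu and R.~Williams. On the possibility of faster SAT algorithms. \emph{SODA}, 2010.

\bibitem{SST} T.~Sakai, K.~Seto and S.~Tamaki. Solving sparse instances of Max SAT via width reduction and greedy restriction. \emph{Theory Comput. Syst.} 57, 2015.

\bibitem{Schuler} R.~Schuler. An algorithm for the satisfiability problem of formulas in conjunctive normal form. \emph{J. Algorithms} 54, 2005.

\bibitem{SM} L.~J. Stockmeyer and A.~R. Meyer. Word problems requiring exponential time. \emph{STOC}, 1973.

\end{thebibliography}

\end{document}
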